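# Doubly Logarithmic Pruning Is Enough to Start Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random ReLU network can be pruned to approximate a target within $\varepsilon$ if it is overparameterized by a factor of order $\log(1/\varepsilon)$, and this dependence is optimal. Orseau, Hutter and Rivasplata conjectured that such precision is unnecessary when training follows: pruning need only reach a region where the loss behaves quasi-convexly. We prove this for typical targets of any depth, under any input distribution on the unit cube. A factor of order $\log\log(1/\varepsilon)$ yields a subnetwork that gradient flow trains, from its original weights, to error $\varepsilon$. On a dataset of $m$ points, a factor of order $\log m$ lets gradient descent converge to zero error. The main tool is a general local convergence theorem: in any polynomial least-squares problem, most targets have a basin of attraction whose radius is inverse polynomial in the dimension and the degree, however ill-conditioned the problem is.

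## 1 Introduction

The Lottery Ticket Hypothesis of Frankle and Carbin (2019) asserts that a random network contains a subnetwork that trains well in isolation from its original weights. Most of the theory concerns a variant, due to Ramanujan et al. (2020), in which the subnetwork is not trained at all. Malach et al. (2020) proved that variant with polynomial overparameterization. Orseau et al. (2020) and Pensia et al. (2020) reduced the overhead to a logarithm. Without training the logarithm cannot be removed, because the mask must then store every digit of the approximation.

In their conclusion, Orseau et al. (2020) proposed a way back to the original hypothesis. They conjectured that pruning serves to get near a global optimum, that gradient descent then solves a locally quasi-convex problem, and that a coarse mask should therefore be enough.

The difficulty is to say how near is near enough. Standard local convergence theorems give a radius that shrinks with the smallest singular value of the Jacobian. For a deep network on general data, that value can be arbitrarily small. The data may also be concentrated next to the kinks of the ReLUs. Some targets really do have bad local minima arbitrarily close to them.

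We show that such targets are rare in every small cube of parameters. We assume nothing about the conditioning, and the distribution of the inputs is arbitrary. At fixed depth, confidence and cube size, the bounds for targets of width $n$ are as follows.

| Procedure | Targets | Error | Overparameterization |
|---|---|---|---|
| Pruning (earlier work) | all | $\varepsilon$ | $O(\log n+\log\frac1\varepsilon)$, tight in $\varepsilon$ even for typical targets |
| Pruning, then gradient flow | typical | $\varepsilon$ | $O(\log n+\log\log\frac1\varepsilon)$ |
| Pruning, then gradient descent on $m$ points | typical | $0$ in the limit | $O(\log n+\log m)$ |

As in the earlier work, an oracle that knows the target chooses the mask. Training uses only the gradient of the loss.

**Plan of the paper.** Sections 2 and 3 give the notation and the problem. Section 4 defines the form of quasi-convexity we need and states that it implies convergence. Section 5 builds the random network and explains the ideas. The theorems are in Section 6 and the main technical work is in Section 7. Variations and the remaining proofs are in the appendices.

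## 2 Notation and definitions

The letter $C$ denotes absolute constants that may change from line to line. We write $|\cdot|$ for Euclidean norms, including those of tensors, and $B(\theta,r)$ for closed balls.

A *target network* has $\ell$ fully connected layers of widths $n_0,\dots,n_\ell\le n$, where $n\ge2$. With $\sigma(z)=\max\{0,z\}$, on an input $x\in[0,1]^{n_0}$ it computes
$$z^{(1)}=W_1x+b_1,\qquad z^{(i)}=W_i\,\sigma(z^{(i-1)})+b_i,\qquad F_\theta(x)=z^{(\ell)}.$$
The vector $\theta\in\mathbb R^N$ lists the weights and biases, so $2\ell\le N\le2\ell n^2$. The pre-activation of a hidden neuron $j$ is $z_j(x,\theta)$.

Targets $\theta^*$ range over an axis-parallel cube $Q\subset[-1,1]^N$ of half-side $\rho$. Taking $\rho=1$ gives all networks with parameters in $[-1,1]$. A small $\rho$ gives slight perturbations of an arbitrary network, as in smoothed analysis (Spielman and Teng, 2004). Let $Q^+$ be the concentric cube of half-side $2\rho$. Let $\Lambda$ be the least number $\ge1$ that is a Lipschitz constant on $Q^+$ of every map $\theta\mapsto z_j(x,\theta)$. We always have $\Lambda\le n^{C\ell}$.

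Inputs follow an arbitrary probability measure $\mu$ on $[0,1]^{n_0}$. Let $H=L^2(\mu;\mathbb R^{n_\ell})$. Its norm and all operator norms are written $\|\cdot\|$. For labels $y\in H$, put
$$\Phi(\theta)=F_\theta\in H,\qquad e(\theta)=\|\Phi(\theta)-y\|,\qquad L(\theta)=\tfrac12e(\theta)^2 .$$

A *pattern* $s$ gives each hidden neuron a gate $s_j\in\{0,1\}$. It is *compatible* with $(x,\theta)$ if $s_j=1$ whenever $z_j>0$ and $s_j=0$ whenever $z_j<0$. For compatible $s$, the usual expansion over paths gives
$$F_\theta(x)=\phi(x,s)\,w(\theta).$$
Here $w(\theta)\in\mathbb R^P$ lists the products of the parameters along the $P\le2n^{\ell+1}$ paths from an input or a bias to an output. The column of $\phi(x,s)$ belonging to a path vanishes except in the row of its output. That entry is the path's input (or $1$) times its gates. Thus $w$ has degree $\ell$, the columns of $\phi$ have norm at most $1$, and $\phi$ is affine in the gates of any one layer.

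The *Jacobians* $\mathcal J(\theta)$ are the operators $J:\mathbb R^N\to H$ of the form
$$(Jv)(x)=\sum_s\alpha_s(x)\,\phi(x,s)\,w'(\theta)v,$$
where $\alpha(x)$ is a measurable probability vector on the compatible patterns. When we consider a smooth map $\Phi$ into a Hilbert space instead of a ReLU network, $\mathcal J(\theta)=\{\Phi'(\theta)\}$. A *gradient* at $\theta$ is a vector $g=J^\top(\Phi(\theta)-y)$ with $J\in\mathcal J(\theta)$. We use two standard facts, proved in Appendix B.

* **(C1)** Every element of the Clarke subdifferential $\partial L(\theta)$ is a gradient.
* **(C2)** Along a locally Lipschitz curve, for almost every $t$, $\frac{d}{dt}\Phi(\theta(t))=J\dot\theta(t)$ for all $J\in\mathcal J(\theta(t))$.

A *subnetwork* $\hat G_\xi$ of a large network $G$ has a vector $\xi$ of surviving parameters, whose value in $G$ is $\xi_0$. Its loss is $\mathcal L(\xi)=\frac12\|\hat G_\xi-y\|^2$. Training starts at $\xi_0$ and updates all surviving parameters. *Gradient descent* is $\xi_{t+1}=\xi_t-h\nabla\mathcal L(\xi_t)$. A *gradient flow* is any solution of $\dot\xi\in-\partial\mathcal L(\xi)$. Facts (C1) and (C2) also hold for subnetworks, and give $\dot{\mathcal L}=-|\dot\xi|^2$. So flows exist for all time and never increase the loss.

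## 3 Objective

**Objective:** Construct a random network $G$ such that, for all but a fraction $\delta$ of the targets in $Q$, some subnetwork of $G$ trains in isolation to error $\varepsilon$.

**Question:** How must the size of $G$ depend on $\varepsilon$?

Discarding some targets does not help pruning alone. The following is a simple version of the counting argument of Pensia et al. (2020).

**Proposition 1 (Pruning alone).** For any architecture and any $\mu$, suppose that the subnetworks of a network with $M$ parameters approximate half of the targets in $Q$ within $\varepsilon$ in $H$. Then $M\ge n_\ell\log_2(\rho/\varepsilon)-1$.

*Proof.* Fix a subnetwork and all target parameters except $b_\ell$. Two values of $b_\ell$ that both give error at most $\varepsilon$ are within $2\varepsilon$ of each other. So one subnetwork serves at most a fraction $(\varepsilon/\rho)^{n_\ell}$ of $Q$. There are at most $2^M$ subnetworks. ∎

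On the other hand, a statement about the loss near the target has to discard some targets.

**Example 2 (A bad target).** Let $F_\theta(x)=a\,\sigma(ux+b)+c$, and let $\mu$ be uniform on $\{0,1\}$. For $0<\nu<\frac12$, the target $(a,u,b,c)=(1,\frac12,\nu-\frac12,0)$ gives labels $0$ and $\nu$. Near the point $(1,\frac12,-\nu-\frac12,\frac\nu2)$ the neuron is off on both inputs, and $\nu/2$ is the best constant. This point is therefore a local minimum with error $\nu/2$, at distance less than $3\nu$ from the target.

## 4 Convergence Inside a Basin

This section is deterministic. Throughout the paper, $0<\eta\le1/100$ and $0<r\le1/2$.

**Definition 3 (Basin).** Let $\varepsilon\ge0$. The target $\theta^*$ has an *$(r,\eta,\varepsilon)$-basin* if there are numbers $\lambda_1,\dots,\lambda_N\ge0$ with the following property. For every $y\in H$, every $\theta\in B(\theta^*,r)$ with $e(\theta)>\max\{\varepsilon,10e(\theta^*)\}$, and every gradient $g$ at $\theta$,
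$$\langle g,\theta-\theta^*\rangle\ \ge\ L(\theta)-3\eta\,|g|\,|\theta-\theta^*|, \tag{B1}$$
$$\text{and, for some }q,\qquad e(\theta)\le16\lambda_q|\theta-\theta^*|\quad\text{and}\quad|g|\ge\tfrac14\lambda_q\,e(\theta). \tag{B2}$$

Without its last term, (B1) is the weak quasi-convexity of Hardt et al. (2018). It excludes every critical point above the error threshold. Condition (B2) will bound the length of the training trajectory.

**Example 4 (The last term of (B1) is needed).** Take the Rosenbrock map $\Phi(u,v)=(v-u^2,\nu u)$, with $\nu>0$, $\theta^*=0$ and $y=0$. On the parabola $v=\frac32u^2$ we have $\langle\nabla L,\theta\rangle=\nu^2u^2-u^4/4$, which is negative once $|u|>2\nu$. An affine change of variables shows that the same happens at every target. Exact quasi-convexity thus fails at a distance governed by the conditioning, even for random targets. The basins of Theorem 7 will have a radius independent of $\nu$.

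A subnetwork represents $\theta$ through a map $\theta=\pi(\xi)$, so the convergence lemma allows a change of parameters. It also allows a small error in the velocity, which will cover discrete steps.

**Lemma 5 (Descent).** Let $\theta^*$ have an $(r,\eta,\varepsilon)$-basin and let $\chi\ge1$. Let $\pi$ be a smooth map into $\mathbb R^N$ such that
$$\pi'(\xi_0)\pi'(\xi_0)^\top\succeq\tfrac14I,\quad\text{and on }B(\xi_0,\tfrac14)\text{ we have }\|\pi'\|\le\chi\text{ and }\pi'\text{ is }\chi\text{-Lipschitz}. \tag{1}$$
Assume
$$\eta\le\frac1{2^{16}N\chi^3},\qquad r\le\frac{\eta}{2^{11}N\chi^2},\qquad|\pi(\xi_0)-\theta^*|\le\frac r{4\chi}. \tag{2}$$
Fix $y$ and put $\bar\varepsilon=\max\{\varepsilon,10e(\theta^*)\}$. Let $\xi(t)$ be a locally Lipschitz curve starting at $\xi_0$, and let $\theta(t)=\pi(\xi(t))$. Let $T\in[0,\infty]$ be the first time at which one of
$$|\xi-\xi_0|<\eta/\chi,\qquad|\theta-\theta^*|<r,\qquad e(\theta)>\bar\varepsilon \tag{3}$$
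fails. Suppose that for almost every $t<T$ some gradient $g$ at $\theta(t)$ satisfies
$$|\dot\xi+\pi'(\xi)^\top g|\le\eta|g|. \tag{4}$$
Then on $[0,T)$ the curve has finite length and $e(\theta(t))\le t^{-1/2}$. If $T<\infty$, only the third inequality of (3) fails at $T$.

We prove this in Appendix B.

## 5 Construction of the Random Network and Main Ideas

We use the layout of Pensia et al. (2020), with biases. Between layers $i-1$ and $i$ of the target architecture, insert a fully connected layer of $k(n_{i-1}+1)$ ReLU neurons. All weights and biases of the resulting network $G$ are independent and uniform in $[-1,1]$. It has $O(k\ell n^2)$ parameters, and we call $k$ the *overparameterization factor*.

The *sources* of layer $i$ are the neurons of layer $i-1$ (the inputs, if $i=1$) and the constant $1$. All sources are nonnegative. Assign $k$ intermediate neurons to each source. Such a neuron $q$ keeps only the weight $a_q$ from its own source, and it is used only if $a_q\ge\frac12$. It then acts linearly.

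Each target parameter $p$ joins a source to a neuron of layer $i$. For $p$ we keep a nonempty set $S_p$ of that source's intermediate neurons, with their outgoing weights $c_{p,q}$. Everything else is pruned. As long as the $a_q$ stay positive,
$$\hat G_\xi=F_{\pi(\xi)},\qquad\pi_p(\xi)=\sum_{q\in S_p}c_{p,q}\,a_q. \tag{5}$$

**Lemma 6 (Coarse pruning).** Let $\zeta,\delta\in(0,1)$ and $k\ge C\log(N/(\zeta\delta))$. With probability at least $1-\delta$, every $\theta^*\in[-1,1]^N$ has a subnetwork of this form with $|\pi(\xi_0)-\theta^*|\le\zeta$. It satisfies (5) on $B(\xi_0,\frac14)$, and (1) with $\chi=2Nk$.

The proof is in Appendix B. The cost of pruning is logarithmic in the radius of the basin, so it remains to find large basins. Three ideas do this.

**Minors instead of singular values.** A polynomial may be tiny, but near a random point it changes little relative to its own value. We apply this to the minors of the Jacobian. It follows that the tangent plane of the graph of $\tau\Phi$ is almost constant near a random target, simultaneously for all magnifications $\tau$.

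**Continuation in the magnification.** For a given $\theta$, we choose $\tau$ so that $\tau(\Phi(\theta)-\Phi(\theta^*))$ is about as long as $\theta-\theta^*$. We want the chord between the two points of the graph to be almost tangent. This could fail if they lay on different sheets. We exclude that by increasing $\tau$ continuously from $0$.

**Monotone gates.** Raising a bias can only turn its neuron on. This makes certain second-moment matrices monotone. Once regularized at scale $\varepsilon$, their log-determinants have a range proportional to $\log(1/\varepsilon)$, so they can jump in only a few places. Elsewhere, the inputs near a kink are negligible in every direction of parameter space. The resulting radius is inverse polynomial in $\log(1/\varepsilon)$, which is the source of the double logarithm.

## 6 Theoretical Results

**Theorem 7 (Typical targets have large basins).** Let $\delta\in(0,1)$ and let $\theta^*$ be uniform in $Q$. Each of the following holds with probability at least $1-\delta$.

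**(a)** If $\Phi$ is any polynomial map of degree at most $D$ from $\mathbb R^N$ to a Hilbert space, then $\theta^*$ has an $(r,\eta,0)$-basin with
$$r=\frac{\eta\rho\delta}{8N^6D^3}.$$

**(b)** For a ReLU architecture, any $\mu$ and any $\varepsilon\in(0,1)$, the target has an $(r,\eta,\varepsilon)$-basin with
$$r=\rho\left(\frac{\eta\delta}{n^\ell\log(4/\varepsilon)}\right)^{C\ell}.$$

**(c)** For a ReLU architecture and $\mu$ supported on $m$ points, the target has an $(r,\eta,0)$-basin with
$$r=\rho\left(\frac{\eta\delta}{mN\Lambda}\right)^{C}.$$
Moreover, no hidden pre-activation of a data point vanishes on $B(\theta^*,2r)$.

Section 7 proves this theorem. Our main result follows from it.

**Theorem 8 (Pruning, then training).** Fix the architecture, $\mu$, $Q$ and $\delta\in(0,1)$. In each case below there is a set $Q_0$, containing a fraction at least $1-\delta$ of $Q$, such that with probability at least $1-\delta$ over $G$, every $\theta^*\in Q_0$ has a subnetwork with the stated property.

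**(a) Any distribution.** Let $\varepsilon\in(0,1)$ and
$$k\ \ge\ C\left(\ell^2\log n+\ell\log\frac{\log(4/\varepsilon)}{\delta}+\log\frac1\rho\right).$$
For all labels $y\in H$, every gradient flow satisfies, at all times $t>0$,
$$\|\hat G_{\xi(t)}-y\|\ \le\ \max\left\{\varepsilon,\ 10\,\|F_{\theta^*}-y\|,\ t^{-1/2}\right\}.$$

**(b) Any dataset.** Let $\mu$ be supported on $m$ points, let $y=F_{\theta^*}$, and let
$$k\ \ge\ C\log\frac{mN\Lambda}{\rho\delta}.$$
Gradient descent with any step size $0<h\le(n^\ell k)^{-C}$ satisfies $\|\hat G_{\xi_t}-y\|\le(ht)^{-1/2}$, and the weights converge to an exact fit.

*Proof.* **Step 1. Choosing the precision.** Put $\chi=2Nk$ and $\eta=1/(2^{16}N\chi^3)$. Let $Q_0$ and $r$ come from Theorem 7(b) in case (a), and from Theorem 7(c) in case (b). A basin remains a basin when its radius decreases, so we may replace $r$ by its minimum with $\eta/(2^{11}N\chi^2)$.

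We apply Lemma 6 with $\zeta=r/(4\chi)$. In case (a), write $A$ for the expression in parentheses in the bound on $k$. The lemma applies if $k\ge C_1(A+\ell\log k)$, for an absolute constant $C_1$. Since
$$C_1\ell\log k\le2C_1\ell\sqrt k\le k/2+2C_1^2\ell^2,$$
this holds whenever $k\ge CA$. In case (b) the lemma applies if $k\ge C_1\log(mN\Lambda k/(\rho\delta))$, which follows from the hypothesis in the same way. So (1) and (2) hold.

**Step 2. Gradient flow.** Near $\xi_0$ we have $\mathcal L=L\circ\pi$. Hence $\partial\mathcal L(\xi)\subset\pi'(\xi)^\top\partial L(\pi(\xi))$ (Clarke, 1983, Theorem 2.3.10). By (C1), condition (4) holds with left side zero. Lemma 5 bounds the error by $t^{-1/2}$ before time $T$, and by $\bar\varepsilon$ at time $T$. The loss never increases afterwards. This proves (a).

**Step 3. Gradient descent.** Now $\bar\varepsilon=0$. On $B(\theta^*,2r)$ the gates of the data are constant, so $L$ is a polynomial whose first two derivatives are at most $n^{C\ell}$. Where (3) holds, the Hessian of $\mathcal L$ therefore has norm at most $\beta=\chi^2n^{C\ell}$.

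Interpolate the iterates linearly, with one step lasting time $h\le\eta/(2\beta\chi)$. Before time $T$ we have $|\dot\xi+\nabla\mathcal L(\xi)|\le h\beta|\dot\xi|$. Hence $|\dot\xi|\le2|\nabla\mathcal L(\xi)|\le2\chi|g|$, and (4) follows.

Suppose that $0<T<\infty$. By Lemma 5 the error vanishes at $T$, so $g\to0$ as $t\uparrow T$. The constant velocity of the last segment must then be zero, so the error was already zero before $T$. This is a contradiction. If $T=0$, the initial fit is exact and the weights do not move. If $T=\infty$, Lemma 5 gives the rate, and finite length gives convergence of the weights. ∎

**Remark 9 (Comparison).** Fix the architecture, $\rho$ and $\delta\le\frac12$. For every $\mu$, pruning alone needs $\Omega(\log\frac1\varepsilon)$ parameters by Proposition 1, while pruning followed by training needs $O(\log\log\frac1\varepsilon)$. On a dataset, pruning alone fits only a null set of targets exactly.

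**Remark 10 (Data and depth).** In (b), $m$ may be far larger than the number of weights, and the data points may be arbitrarily close together. If the weight matrices in $Q^+$ have spectral norm at most $1+1/\ell$, then $\Lambda$ is polynomial in $n$ and $\ell$. In that case $k=O(\log(mn\ell/(\rho\delta)))$ is logarithmic in the depth too. Part (a) also applies to datasets, with no dependence on $m$.

The earlier results are stated in the uniform norm. We can match that, although the bound on the training time then becomes exponential in $n$.

**Corollary 11 (Uniform approximation).** Let $k$ be as in Theorem 8(a), with a larger constant. For a suitable $\mu$ and for $y=F_{\theta^*}$, the flow reaches a time at which $\sup_{x\in[0,1]^{n_0}}|\hat G_\xi(x)-F_{\theta^*}(x)|\le\varepsilon$.

*Proof.* Networks with parameters in $Q^+$ are $n^{C\ell}$-Lipschitz in $x$. So there is a grid of $m\le(n^{C\ell}/\varepsilon)^n$ points on which error $\varepsilon/2$ between two such networks implies uniform error $\varepsilon$. Let $\mu$ be uniform on this grid, and use accuracy $\varepsilon'=\varepsilon/(2\sqrt m)$. Then $\log\log(4/\varepsilon')\le C(\log(n\ell)+\log\log(4/\varepsilon))$. By Lemma 5 the time $T$ is finite, $\theta(T)\in Q^+$, and $e(\theta(T))\le\varepsilon'$. ∎

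## 7 Technical Lemmas: Random Targets

**Lemma 12 (Relative stability of polynomials).** Let $f$ be a polynomial map of degree at most $D$ from $\mathbb R^N$ to a Euclidean space. Let $\theta^*$ be uniform in a cube of half-side $\rho$. With probability at least $1-\delta$,
$$|f(\theta)-f(\theta^*)|\le\eta|f(\theta^*)|\quad\text{whenever}\quad|\theta-\theta^*|\le\frac{\eta\rho\delta}{4N^{3/2}D^3}.$$

*Proof.* First let $p$ be a nonzero scalar polynomial in one variable, of degree at most $D$, with complex roots $t_i$. Since $p'/p=\sum_i1/(t-t_i)$, the inequality $|p'(t)|>K|p(t)|$ forces $t$ to be within $D/K$ of a root. So it holds on a set of length at most $2D^2/K$. For $p=0$ the set is empty.

Now let $p$ be vector-valued, and let $Z$ be a standard Gaussian vector. If $|p'(t)|>K|p(t)|$, then $X=\langle Z,p'(t)\rangle$ has larger variance than $Y=K\langle Z,p(t)\rangle$. The Gaussians $X-Y$ and $X+Y$ are then positively correlated, so $|X|>|Y|$ with probability at least $\frac12$. By Fubini's theorem and the scalar case, the set of such $t$ has length at most $4D^2/K$.

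Apply this along each coordinate to each derivative tensor $\nabla^if$, $0\le i<D$, with $K=2ND^3/(\rho\delta)$. The total failure probability is at most $ND\cdot4D^2/(2\rho K)=\delta$. Outside this event, $|\nabla^if(\theta^*)|\le(\sqrt NK)^i|f(\theta^*)|$ for all $i$. Taylor's formula gives
$$|f(\theta)-f(\theta^*)|\le\big(\exp(\sqrt NK|\theta-\theta^*|)-1\big)|f(\theta^*)|,$$
and the exponent is at most $\eta/2$. ∎

For an operator $A:\mathbb R^N\to H$, let $\Pi(A)$ be the orthogonal projection of $\mathbb R^N\oplus H$ onto the graph $\{(v,Av)\}$. A polynomial map $\Phi_0$, with Jacobian $J_0$, is *$\eta$-flat* on a ball centered at $\theta^*$ if
$$\|\Pi(\tau J_0(\theta))-\Pi(\tau J_0(\theta^*))\|\le\eta\quad\text{for all }\theta\text{ in the ball and all }\tau\ge0.$$

**Lemma 13 (Flatness at all magnifications).** Let $\Phi_0$ have degree at most $D$, and let $\theta^*$ be uniform in a cube of half-side $\rho$. With probability at least $1-\delta$, $\Phi_0$ is $\eta$-flat on $B(\theta^*,2r)$, where $r=\eta\rho\delta/(8N^6D^3)$.

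*Proof.* The coefficients of $\Phi_0$ span a finite-dimensional space, so we may assume that $H$ is finite-dimensional. Let $u_1,\dots,u_N$ be the standard basis of $\mathbb R^N$. The graph of $\tau J_0(\theta)$ is represented by the nonzero exterior product
$$\Omega_\tau(\theta)=\bigwedge_{i=1}^N\big(u_i,\ \tau J_0(\theta)u_i\big)=\sum_{q=0}^N\tau^q\omega_q(\theta).$$
The terms $\omega_q$ lie in the mutually orthogonal spaces $\bigwedge^{N-q}\mathbb R^N\otimes\bigwedge^qH$. Each is a polynomial of degree at most $ND$, and $\omega_0$ is constant.

Apply Lemma 12 to $\omega_1,\dots,\omega_N$, each with failure probability $\delta/N$. By orthogonality, on $B(\theta^*,2r)$ and for every $\tau$,
$$|\Omega_\tau(\theta)-\Omega_\tau(\theta^*)|\le\eta|\Omega_\tau(\theta^*)|.$$
So the angle between these two exterior products has cosine at least $\sqrt{1-\eta^2}$. That cosine is the product of the cosines of the principal angles between the two graphs. Hence the largest principal angle has sine at most $\eta$, and this sine is the norm of the difference of the projections. ∎

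**Lemma 14 (Almost straight paths).** Let $\Phi_0$ be $\eta$-flat on $B(\theta^*,2r)$. Let $0<d=|\theta-\theta^*|\le r$ and $\Delta_0=\Phi_0(\theta)-\Phi_0(\theta^*)$. For any positive $E\ge\|\Delta_0\|$, there is a smooth path $\gamma:[0,1]\to B(\theta^*,2r)$ from $\theta^*$ to $\theta$ along which
$$|\dot\gamma-(\theta-\theta^*)|\le3\eta d,\qquad\|J_0(\gamma)\dot\gamma-\Delta_0\|\le3\eta E.$$

*Proof.* For $0\le\tau\le\tau_1=d/E$, put
$$\Psi_\tau(u)=\big(u-\theta^*,\ \tau(\Phi_0(u)-\Phi_0(\theta^*))\big),\qquad\Pi_\tau=\Pi(\tau J_0(\theta^*)).$$
Then $|\Psi_\tau(\theta)|\le\sqrt2\,d$. By flatness, every vector $V=\Psi'_\tau(u)v$ with $u\in B(\theta^*,2r)$ satisfies
$$|(I-\Pi_\tau)V|\le\eta|V|,\qquad|v|\le|V|\le|\Pi_\tau V|/\sqrt{1-\eta^2}. \tag{6}$$
In particular, the $N\times N$ matrix $\Psi'_\tau(\theta^*)^\top\Psi'_\tau(u)$ is invertible. So
$$\Pi_\tau\Psi'_\tau(\gamma)\dot\gamma=\Pi_\tau\Psi_\tau(\theta),\qquad\gamma(0)=\theta^*,$$
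is a differential equation that depends smoothly on $\tau$. By (6), $|\dot\gamma|\le|\Psi_\tau'(\gamma)\dot\gamma|\le\frac32d$. The solution therefore exists on $[0,1]$ and stays in $B(\theta^*,\frac32r)$. Its endpoint $u_\tau$ is continuous in $\tau$ and solves
$$\Psi'_\tau(\theta^*)^\top\big(\Psi_\tau(u)-\Psi_\tau(\theta)\big)=0. \tag{7}$$

The set $\{\tau:u_\tau=\theta\}$ is closed and contains $0$. It is also open in $[0,\tau_1]$. Indeed, $u=\theta$ solves (7) for every $\tau$, and the implicit function theorem shows that, locally in $(\tau,u)$, it is the only solution. Hence $u_{\tau_1}=\theta$.

Take $\tau=\tau_1$ and $V(t)=\Psi'_\tau(\gamma)\dot\gamma$. The mean of $V$ over $[0,1]$ is $\Psi_\tau(\theta)$. The component $\Pi_\tau V$ is constant, and the orthogonal component has norm at most $\frac32\eta d$. So $|V(t)-\Psi_\tau(\theta)|\le3\eta d$. The two blocks of this inequality are the claim. ∎

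The next lemma allows a nonsmooth perturbation of a flat map, as ReLU networks require.

**Lemma 15 (From flatness to a basin).** Let $\Phi_0$ be $\eta$-flat on $B(\theta^*,2r)$. Suppose that for all $\theta$ in this ball, all $J\in\mathcal J(\theta)$ and all $v$,
$$\|(J-J_0(\theta))v\|\le\eta\big(\|J_0(\theta)v\|+\varepsilon|v|\big). \tag{8}$$
Then $\theta^*$ has an $(r,\eta,\varepsilon)$-basin for $\Phi$, with $\lambda_q$ the singular values of $J_0(\theta^*)$.

*Proof.* Fix $y$ and $\theta$ as in Definition 3. Write $e=e(\theta)$, $d=|\theta-\theta^*|>0$ and $\Delta=\Phi(\theta)-\Phi(\theta^*)$. Put $\kappa=e/(2d)$. Since $d\le\frac12$, we have $\kappa>\varepsilon$.

**Step 1. The residual is almost tangent.** Take the path of Lemma 14 with $E=\max\{\|\Delta_0\|,e/2\}$, so that $\kappa d\le E$. By (8), at every point of the path and for every Jacobian $J$ there,
$$\|J\dot\gamma-\Delta_0\|\le3\eta E+\eta(1+3\eta)(E+\kappa d)\le6\eta E.$$
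Integrating with (C2) gives $\|\Delta-\Delta_0\|\le6\eta E$. Since $\|\Delta\|\le1.1e$, it follows that $E\le1.2e$. Let $v=\dot\gamma(1)$. For every $J\in\mathcal J(\theta)$,
$$|v-(\theta-\theta^*)|\le3\eta d,\qquad\|Jv-(\Phi(\theta)-y)\|\le12\eta E+\frac e{10}\le\frac e4. \tag{9}$$
For $g=J^\top(\Phi(\theta)-y)$ this gives $\langle g,v\rangle\ge\frac34e^2\ge L(\theta)$, and (B1) follows.

**Step 2. A singular value carries the residual.** Write $\lambda_q(A)$ for the $q$-th singular value of $A$. Let $U$ be the span of the left singular vectors of $J$ whose singular values exceed $\kappa/4$. Since $|v|\le2d$, the component of $Jv$ orthogonal to $U$ has norm at most $e/4$. By (9), the component of $\Phi(\theta)-y$ in $U$ has norm at least $e/2$. So $U\ne\{0\}$, and the smallest singular value above $\kappa/4$ satisfies
$$\lambda_q(J)>\frac e{8d},\qquad|g|\ge\tfrac12\lambda_q(J)\,e. \tag{10}$$

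**Step 3. Singular values are stable.** Let $a=\lambda_q(J_0(\theta))$. By (8) and the min-max principle,
$$|\lambda_q(J)-a|\le\eta a+\eta\kappa\le\eta a+4\eta\lambda_q(J).$$
Hence $a/\lambda_q(J)\in[0.9,1.1]$.

The upper left block of $\Pi(A)$ is $(I+A^\top A)^{-1}$. Flatness at $\tau=1/a$ and Weyl's inequality give
$$\left|\frac1{1+\lambda_q^2/a^2}-\frac12\right|\le\eta.$$
Hence $\lambda_q/a\in[0.9,1.1]$. So $\lambda_q$ and $\lambda_q(J)$ are within a factor $2$, and (10) gives (B2). ∎

We now turn to the gates. A *field* $\mathbf s$ assigns a pattern measurably to each input. For a fixed $\kappa\in(0,1]$ and $u\in\mathbb R^P$, define
$$(A_{\mathbf s}u)(x)=\phi(x,\mathbf s(x))u,\qquad\|u\|_{\mathbf s}^2=\|A_{\mathbf s}u\|^2+\kappa^2|u|^2.$$
The field of $\theta$ opens exactly the gates with $z_j(x,\theta)>0$. We denote its operator and norm by $A_\theta$ and $\|u\|_\theta$.

A field is *$(i,R)$-close* to $\theta$ if, at each $x$, it differs from the field of $\theta$ only at neurons $j$ of layers $\ge i$ with $|z_j(x,\theta)|\le R$. The point $\theta$ is *$(i,R,\eta)$-good* if
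$$\|(A_{\mathbf s}-A_\theta)u\|\le\eta\|u\|_\theta\quad\text{for all }u\text{ and all }(i,R)\text{-close fields }\mathbf s.$$
This is a measurable condition, since the worst field maximizes pointwise over finitely many patterns. If a field is close only on a set $U$ of inputs, the same bound holds with $1_U$ inserted on the left.

**Lemma 16 (Inputs near kinks are negligible).** For any $\mu$, a uniform $\theta\in Q$ is $(1,R,\eta)$-good with probability at least $1-\delta$, where
$$R=\rho\left(\frac{\eta\delta}{n^\ell\log(4/\kappa)}\right)^{C\ell}.$$

*Proof.* Put $K=P\log(1+P/\kappa^2)\ge1$. We work downwards through the layers, using the following claim.

*Claim. Let $R\le\rho$, $r\le R/(4\Lambda)$ and $0<\alpha\le\frac17$. Suppose that $\theta$ fails to be $(i+1,R,\alpha)$-good with probability at most $\delta'$. Then it fails to be $(i,r,13n\alpha)$-good with probability at most*
$$3n\delta'+\frac{66\,n\Lambda K\,r}{\alpha^2R}. \tag{11}$$

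**Step 1. Shifted points.** For a neuron $j$ of layer $i$, let $\theta^{j,1}$ and $\theta^{j,0}$ be obtained by raising and lowering its bias by $2r$. These points lie in $Q^+$, and their laws are within total variation $r/\rho$ of the law of $\theta$. Except with probability $(2n+1)\delta'+2nr/\rho$, the point $\theta$ and all its shifts are $(i+1,R,\alpha)$-good. On the set
$$U_j=\{x:-2r<z_j(x,\theta)\le2r\},$$
gate $j$ of $\theta^{j,c}$ equals $c$. Outside $U_j$ it equals gate $j$ of $\theta$.

**Step 2. Monotone matrices.** Fix $j$, and condition on all parameters except its bias $t$. Then $z_j=\bar z(x)+t$, and no other gate in layers $\le i$ depends on $t$. Cut the range of $t$ into equal windows of length between $R/(4\Lambda)$ and $R/(2\Lambda)$, and condition on the window.

For $c\in\{0,1\}$, let $\mathbf a^c$ be the field at the left end of the window, with gate $j$ set to $c$. Write $\phi_c(x)=\phi(x,\mathbf a^c(x))$. For all real $t$, define
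$$M_1(t)=\kappa^2I+\int_{\bar z+t>0}\phi_1^\top\phi_1\,d\mu,\qquad M_0(t)=\kappa^2I+\int_{\bar z+t\le0}\phi_0^\top\phi_0\,d\mu.$$
Both are monotone in the semidefinite order and lie between $\kappa^2I$ and $(\kappa^2+P)I$. Hence
$$\int_{\mathbb R}\big|\log\det M_c(t+2r)-\log\det M_c(t-2r)\big|\,dt\le4rK.$$
By Markov's inequality, both integrands are at most $\log(1+\alpha^2)$ at the actual bias, except with probability $64\Lambda Kr/(\alpha^2R)$. Summing over $j$ and adding the probability from Step 1 gives at most (11). From now on assume that none of these exceptional events occurs.

If $0\prec M\preceq\tilde M$ and $\det\tilde M\le(1+\alpha^2)\det M$, then $\tilde M-M\preceq\alpha^2M$. Therefore
$$\|1_{U_j}A_{\mathbf a^c}u\|^2\le\alpha^2\,u^\top M_c(t)u.$$
Let $\mathbf a$ equal $\mathbf a^1$ where $z_j>0$, and $\mathbf a^0$ elsewhere. Then $u^\top M_c(t)u\le\|u\|_{\mathbf a}^2$. Pre-activations move by at most $R/2$ within the window, so $\mathbf a$ is $(i+1,R)$-close to $\theta$. Thus $\|u\|_{\mathbf a}\le(1+\alpha)\|u\|_\theta$, and
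$$\|1_{U_j}A_{\mathbf a^c}u\|\le2\alpha\|u\|_\theta\qquad(c=0,1). \tag{12}$$

**Step 3. Norms at the shifted points.** Let $\mathbf b$ equal $\mathbf a^c$ on $U_j$ and $\mathbf a$ elsewhere. By (12), $\|u\|_{\mathbf b}\le(1+5\alpha)\|u\|_\theta$. Since $R/2+2\Lambda r\le R$, the field $\mathbf b$ is $(i+1,R)$-close to $\theta^{j,c}$. So $(1-\alpha)\|u\|_{\theta^{j,c}}\le\|u\|_{\mathbf b}$, and
$$\|u\|_{\theta^{j,c}}\le2\|u\|_\theta. \tag{13}$$

**Step 4. Flipping many gates.** Let $\mathbf s$ be $(i,r)$-close to $\theta$. Let $\tilde{\mathbf s}$ be $\mathbf s$ with layer $i$ reset to the gates of $\theta$, and let $\mathbf s^{j,c}$ be $\tilde{\mathbf s}$ with gate $j$ set to $c$.

On $U_j$, the field $\mathbf s^{j,c}$ is $(i+1,R)$-close to $\theta^{j,c}$, because $r+2\Lambda r\le R$. So is $\mathbf a^c$, by Step 3. With (12) and (13), this gives
$$\|1_{U_j}A_{\mathbf s^{j,c}}u\|\le\|1_{U_j}A_{\mathbf a^c}u\|+2\alpha\|u\|_{\theta^{j,c}}\le6\alpha\|u\|_\theta.$$
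Since $\phi$ is affine in the gates of layer $i$,
$$(A_{\mathbf s}-A_{\tilde{\mathbf s}})u=\sum_j(\mathbf s_j-\tilde{\mathbf s}_j)\,(A_{\mathbf s^{j,1}}-A_{\mathbf s^{j,0}})u.$$
The $j$-th term vanishes outside $U_j$, so the sum has norm at most $12n\alpha\|u\|_\theta$. Also $\|(A_{\tilde{\mathbf s}}-A_\theta)u\|\le\alpha\|u\|_\theta$, because $\theta$ is good. This proves the claim.

**Step 5. Induction.** Put $\alpha_0=\eta(13n)^{-\ell}$. Layer $\ell$ has no gates, so every $\theta$ is $(\ell,\rho,\alpha_0)$-good. Apply the claim $\ell-1$ times, each time with
$$\frac rR=\frac{\delta\,\alpha_0^2}{66\,n\Lambda K\,(3n)^\ell}.$$
The second term of (11) is always at most $\delta(3n)^{-\ell}$, so the final failure probability is at most $\delta$. The final tolerance is at most $\eta$. The bound on the radius follows from $\Lambda\le n^{C\ell}$ and $K\le n^{C\ell}\log(4/\kappa)$. ∎

*Proof of Theorem 7.* Part (a) follows from Lemmas 13 and 15 with $\Phi_0=\Phi$.

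For (b), choose $\kappa=\varepsilon n^{-C\ell}$ so that $\kappa\|w'\|\le\varepsilon$ on $Q^+$. Take $R$ from Lemma 16 with failure probability $\delta/2$. Cut $Q$ into congruent subcubes of diameter between $R/(4\Lambda)$ and $R/(2\Lambda)$. Their half-side is $\rho_0\ge R/(8\Lambda\sqrt N)$. The subcubes that contain no $(1,R,\eta)$-good point have total probability at most $\delta/2$.

In every other subcube fix a good point $\theta^\circ$, and put $\Phi_0(\theta)=A_{\theta^\circ}w(\theta)$. This polynomial has degree at most $\ell$ and depends only on the subcube. Conditionally on the subcube, $\theta^*$ is uniform in it. By Lemma 13, except with probability $\delta/2$, $\Phi_0$ is $\eta$-flat on $B(\theta^*,2r)$, where $r=\eta\rho_0\delta/(16N^6\ell^3)$.

Every $\theta$ in that ball lies in $Q^+$ and within $R/\Lambda$ of $\theta^\circ$. So every field of patterns compatible with $\theta$ is $(1,R)$-close to $\theta^\circ$. At each input, bound the convex combination that defines $J\in\mathcal J(\theta)$ by its worst pattern. Since $\theta^\circ$ is good,
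$$\|(J-J_0(\theta))v\|\le\eta\|w'(\theta)v\|_{\theta^\circ}\le\eta\big(\|J_0(\theta)v\|+\varepsilon|v|\big).$$
This is (8), and Lemma 15 proves (b).

For (c), put $R=\rho\delta/(2mN)$, and call $\theta$ good if all hidden pre-activations of the $m$ points exceed $R$ in absolute value. Each bias is uniform on an interval of length $2\rho$, so this fails with probability at most $mNR/\rho=\delta/2$. Repeat the subcube argument. Now no pre-activation vanishes on $B(\theta^*,2r)$, so $\Phi=\Phi_0$ there and (8) holds with $\varepsilon=0$. ∎

## 8 Related Work

The conjecture studied here is due to Orseau et al. (2020). Lemma 6 is essentially the construction of Pensia et al. (2020), which rests on Lueker (1998). Later work reduced the depth (Burkholz, 2022), controlled the sparsity (Natale et al., 2024) and treated quantized weights (Kumar and Natale, 2026), all without training.

Two papers are closer to our question. Xiong et al. (2023) allow the random weights to be perturbed. They prove that good perturbations exist, and look for them experimentally with projected gradient descent. Zhang et al. (2021) prove local convexity and convergence for pruned networks with one hidden layer and Gaussian inputs, starting from a tensor initialization.

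Local convergence to a two-layer teacher on Gaussian inputs is known under conditioning or separation assumptions (Zhong et al., 2017; Zhou et al., 2021). Results based on a nondegenerate tangent kernel (Liu et al., 2022) need at least as many weights as data points. The Łojasiewicz inequality gives every analytic least-squares problem some basin, but no uniform radius. To our knowledge, Theorem 7 is the first bound on that radius that is free of both conditioning and distributional assumptions. Perturbing the target is not enough to make learning easy: Daniely et al. (2023) prove cryptographic hardness in a closely related smoothed model.

Several ingredients are classical. Inequality (9) relaxes the tangential cone condition of Hanke et al. (1995). Lemma 12 uses an elementary estimate of Cartan type, and Lemma 14 uses Hadamard's path lifting. The log-determinant potential is familiar from online regression. Fact (C2) is a chain rule of the kind studied by Bolte and Pauwels (2021).

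## 9 Conclusion

For typical targets, the mask need only supply $O(\log\log\frac1\varepsilon)$ bits per weight as $\varepsilon\to0$. Training recovers the remaining accuracy, in a region where the loss is approximately quasi-convex. Example 2 shows that this description of the loss cannot hold for all targets.

The improvement is in the dependence on $\varepsilon$. For general distributions our bound is quadratic in the depth, and it concerns gradient flow rather than discrete steps. We do not know whether the double logarithm is necessary, and we do not address how to find the mask from data.

## Appendix A. Variations

**Remark A.1 (Analytic models).** Suppose that $\Phi$ extends holomorphically, with norm at most $M$, to the polydisc of radius $4\rho$ around the center of $Q$. Let $\Phi_0$ be its Taylor polynomial of degree $D$. The remainder is at most $3M(3/4)^D$ on the polydisc of radius $3\rho$. Cauchy's estimate then gives $\|\Phi'-J_0\|\le3\sqrt NM(3/4)^D/\rho$ on $Q^+$. So (8) holds with
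$$D=\left\lceil4\log\left(2+\frac{3\sqrt NM}{\rho\eta\varepsilon}\right)\right\rceil.$$
By Lemmas 13 and 15, all but a fraction $\delta$ of the targets have an $(r,\eta,\varepsilon)$-basin with $r=\eta\rho\delta/(8N^6D^3)$. For small enough $\rho$, this covers networks with tanh, sigmoid or softmax layers on bounded inputs.

**Remark A.2 (Subnetworks with $2N$ weights).** For $b\in[-1,1]$ and $\nu\le1$, the event $\{a_q\ge1-\nu/2,\ |c_{p,q}-b|\le\nu/2\}$ has probability at least $\nu^2/16$, and it implies $|c_{p,q}a_q-b|\le\nu$. A union bound over a grid of values $b$ shows that for $k\ge CN\zeta^{-2}\log(N/(\zeta\delta))$, every set $S_p$ in Lemma 6 can be a singleton. Then (1) holds with $\chi=2N$.

So the conclusion of Theorem 8(a) holds with a subnetwork of at most $2N$ parameters. At fixed depth, the required $k$ is polynomial in $n$, $1/\rho$, $1/\delta$ and $\log(4/\varepsilon)$. A network with $M$ parameters has at most $(M+1)^{2N}$ subnetworks of this size. Without training, the proof of Proposition 1 therefore forces $M$ to grow as a power of $1/\varepsilon$.

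## Appendix B. Technical Results

**Proof of (C1).** Fix $x$. Near $\theta$, the pointwise loss is a continuous selection among the smooth functions $\frac12|\phi(x,s)w(\cdot)-y(x)|^2$ with $s$ compatible with $(x,\theta)$. Its Clarke subdifferential lies in the convex hull of their gradients. The local Lipschitz constants are integrable, so every element of $\partial L(\theta)$ is the integral of a measurable selection of these subdifferentials (Clarke, 1983, Theorem 2.7.2). Choosing the convex coefficients of least norm gives a measurable $\alpha(x)$. ∎

**Proof of (C2).** Fix $x$ and $s$. The locally Lipschitz functions $F_{\theta(t)}(x)$ and $\phi(x,s)w(\theta(t))$ agree at all times at which $s$ is compatible. So their derivatives agree at almost all such times. By Fubini's theorem, for almost every $t$ this holds for $\mu$-almost every $x$ and all compatible $s$. The difference quotients are bounded uniformly in $x$, so they converge in $H$. ∎

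**Proof of Lemma 5.** All differential statements below hold for almost every $t<T$. Let $\Gamma=\pi'(\xi_0)\pi'(\xi_0)^\top$, so that $\frac14I\preceq\Gamma\preceq\chi^2I$. By (3), $\|\pi'(\xi)-\pi'(\xi_0)\|\le\eta$. With (4), this gives
$$|\dot\theta+\Gamma g|\le3\chi\eta|g|. \tag{14}$$
By (C2), $e\dot e=\dot L=\langle g,\dot\theta\rangle\le-|g|^2/8$. In particular, $e$ is nonincreasing.

**Step 1. Length.** Using (B2),
$$|g|\le\frac{8e\,(-\dot e)}{|g|}\le32\,(-\dot e)\sum_{q:\lambda_q>0}\frac{1[e\le16r\lambda_q]}{\lambda_q}.$$
Since $e$ is monotone, each index $q$ contributes at most $32\cdot16r$ to the integral. Hence
$$\int_0^T|g|\,dt\le2^9Nr. \tag{15}$$
By (4) and (2), the length of $\xi$ is at most $2^{10}\chi Nr\le\eta/(2\chi)$. So the first inequality of (3) cannot fail at $T$.

**Step 2. Distance and rate.** Let $V=\frac12\langle\theta-\theta^*,\Gamma^{-1}(\theta-\theta^*)\rangle$. By (14) and (B1),
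$$\dot V\le-\langle g,\theta-\theta^*\rangle+12\chi\eta r|g|\le-L+15\chi\eta r|g|.$$
By (2), $V(0)\le r^2/(8\chi^2)$. Integrating with (15) gives
$$V(t)+\int_0^tL\ \le\ \frac{r^2}{8\chi^2}+2^{13}\chi\eta Nr^2\ \le\ \frac{r^2}{4\chi^2}.$$
So $|\theta-\theta^*|^2\le2\chi^2V\le r^2/2$, and the second inequality of (3) cannot fail at $T$. Since $L$ is nonincreasing, we also have $tL(\theta(t))\le r^2/4$. This gives $e(\theta(t))\le t^{-1/2}$. ∎

**Proof of Lemma 6.** We use Corollary 2.5 of Lueker (1998), in the form stated by Pensia et al. (2020). Given at least $C\log(2/\nu)$ independent uniform samples from $[-1,1]$, with probability at least $1-\nu$ every number in $[-\frac12,\frac12]$ is within $\nu$ of a subset sum.

Fix $p$. The $k$ variables $c_{p,q}a_q1[a_q\ge\frac12]$ are independent. On $[-\frac12,\frac12]$, the continuous part of their law has density $\int_{1/2}^1\frac{da}{4a}>\frac16$. So each of them is, with probability $\frac16$, a uniform sample from $[-\frac12,\frac12]$. By a Chernoff bound, at least $k/12$ of them are such samples, except with probability $\delta/(2N)$.

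Put one of these samples in $S_p$, so that $S_p$ is nonempty. What remains to be approximated lies in $[-\frac32,\frac32]$. Split the other samples into six groups, and apply Lueker's result to each with $\nu=\zeta\delta/(12N)$. After rescaling, each group approximates every number in $[-\frac14,\frac14]$ within $\nu$. A union bound over the groups and over $p$ gives $|\pi(\xi_0)-\theta^*|\le6\nu\sqrt N\le\zeta$ for all $\theta^*$, with probability at least $1-\delta$.

On $B(\xi_0,\frac14)$ we have $a_q\ge\frac14$, so (5) holds. The column of $\pi'(\xi_0)$ belonging to $c_{p,q}$ is $a_q\ge\frac12$ times the $p$-th basis vector. Since every $S_p$ is nonempty, $\pi'(\xi_0)\pi'(\xi_0)^\top\succeq\frac14I$. Finally, $\pi'(\xi)$ has at most $2Nk$ nonzero entries. Each is a coordinate of $\xi$, of size at most $\frac54$, and each coordinate appears at most $N$ times. This gives both remaining bounds in (1). ∎
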